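# Variable Selection for Stable Additive Nonlinear Systems Can Require Exponentially Many Samples

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper studies the number of samples needed to select the variables of an additive nonlinear autoregressive system with exogenous input and $d$ candidate regressors. The noise has a density that is supported on $[-1,1]$ and bounded above and below there. Two systems with different sets of about $d$ contributing variables are constructed that cannot be told apart from fewer than order $2^d$ samples, even with inputs in $[-1,1]$ chosen by feedback. Their outputs, their additive functions and each derivative of these functions are bounded independently of $d$. Their unforced dynamics vanish after $2d$ steps. Under random input they mix in $O(d^3)$ steps, and the two functions in dispute have variances bounded away from zero. An upper bound is also proved for systems with bounded gain and finite settling time. For total gain $\Lambda$ at least a constant multiple of $d$, settling time $2d$, and minimal signal variance between $\Lambda^{-d}$ and a small multiple of $d^{-2}$, the minimax sample size is $\Lambda^{\Theta(d)}$, with or without input design.**

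***Index Terms*—Additive nonlinear systems, backfitting, concurvity, curse of dimensionality, input design, minimax lower bound, variable selection.**

## I. Introduction

Nonparametric identification of a function of $d$ regressors generally needs a sample size exponential in $d$. A standard remedy is to assume that the function is a sum of univariate functions [2]. For dynamic systems this gives the additive nonlinear autoregressive system with exogenous input (ANARX) [3],

$$y_k=f_0+\sum_{j=1}^{s}f_j(y_{k-j})+\sum_{l=1}^{t}f_{s+l}(u_{k-l})+\varepsilon_k,\qquad d=s+t. \tag{1}$$

Variable selection is the problem of deciding which of the $d$ functions contribute.

Mu, Zheng and Bai [1] treat this problem by smooth backfitting [4] followed by a nonnegative garrote. They assume exponential stability, local controllability, smooth functions, compactly supported input and noise, and a nonsingular Gram matrix of the contributing functions. Their method uses only one- and two-dimensional smoothing, and the exponent in its convergence rate does not depend on $d$. These results concern a fixed system as the sample size tends to infinity. It is natural to ask whether they can be improved to a sample size polynomial in $d$, which would remove the curse of dimensionality for finite samples as well.

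The answer depends on *concurvity* [5], that is, on how nearly a sum of nonconstant functions of different regressors can vanish. Results on additive autoregression [6], [7] and on high-dimensional additive models [8] control it through assumptions on the law of the regressors. Such control is available for joint densities bounded above and below on a cube [2] and for Gaussian copula designs [9]. In (1), however, the law of the regressors is produced by the system itself.

Two special cases suggest a positive answer. Without feedback, an i.i.d. input makes the regressors independent. With stable linear feedback and coefficients of $\ell_1$-norm at most $\Lambda$, the pair $(\varepsilon,u)$ is obtained from $(y,u)$ by a filter of gain at most $1+\Lambda$. The covariance matrix of the regressors is then bounded below by a multiple of $(1+\Lambda)^{-2}I$.

Exponential lower bounds are known in other settings. Tsiamis and Pappas [10] prove one for under-actuated linear state-space systems, and Jain *et al.* [11] prove one for a vector autoregression with ReLU link. Mania *et al.* [12] and Musavi *et al.* [13] give nonlinear systems that random inputs fail to explore, which motivates input design. In these examples the unknown parameter enters through a signal that is exponentially weak or almost never active. They leave open the case in which every contributing term of (1) is well excited and the system mixes quickly.

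This paper shows that nonlinear feedback makes this case exponentially hard too.

1. We construct two systems of the form (1), with bounded output and polynomial mixing time, that differ in which of two adjacent lags contributes. The term in dispute has variance of order one. Yet order $2^d$ samples are needed to decide between the systems, under any causal input in $[-1,1]$. The construction also shows that backfitting can need exponentially many sweeps with infinite data. With random input, it extends to Gaussian noise of variance of order $1/d$.
2. For input and noise densities bounded above and below on $[-1,1]$, we bound concurvity in terms of the order, the total gain $\Lambda$ and the settling time alone. Nothing is assumed about the joint density of the regressors. The resulting sample size $\Lambda^{O(d)}$ is optimal up to the constant in the exponent, in the parameter range stated in the abstract.

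The construction borrows an idea from asynchronous circuits. A continuous device cannot always reach a binary decision in bounded time, but its probability of remaining undecided decays exponentially with the time allowed [14], [15]. We arrange that the two systems behave differently only when such a device stays undecided for about $d/2$ steps.

Section II gives the assumptions. Sections III and IV contain the lower and upper bounds, Section V gives two examples, and Section VI concludes. The longer proofs are in the Appendix.

*Notation:* $\|\cdot\|_{\rm TV}$ is the total variation distance, with values in $[0,1]$. We write $\mathrm{sd}$ for standard deviation and $\|\cdot\|_2$ for the $L^2$-norm of a random variable. The positive constants $c,C,c_0,C_0,\dots$ depend only on the bounds $p_-,p_+$ of Assumption 1, and $c,C$ may change from line to line.

## II. Problem Formulation

Let $\phi_k=[y_k,\dots,y_{k-s+1},u_k,\dots,u_{k-t+1}]^T\in\mathbb R^s\times[-1,1]^t$, and write (1) as $y_k=f(\phi_{k-1})+\varepsilon_k$. The system starts *at rest* if $\phi_0=0$. The goal is to recover

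$$\mathcal I=\{j\ge1: f_j\text{ is not constant}\}$$

from $\phi_0,\dots,\phi_n$. Centering the $f_j$, as in [1], changes neither the system nor $\mathcal I$.

*Assumption 1:* The noise is i.i.d. with mean zero. Its density vanishes outside $[-1,1]$ and takes values in $[p_-,p_+]\subset(0,\infty)$ on $[-1,1]$.

A *designed input* is any rule that chooses $u_k\in[-1,1]$ from the outputs up to time $k$, the earlier inputs and an independent random seed. A *random input* is the special case of an i.i.d. sequence whose density has the support and bounds in Assumption 1.

Under a random input, $\{\phi_k\}$ is a Markov chain with some kernel $P$. Its mixing time is

$$T_{\rm mix}=\min\Big\{k:\sup_{\phi,\phi'}\|P^k(\phi,\cdot)-P^k(\phi',\cdot)\|_{\rm TV}\le\tfrac12\Big\}.$$

If $T_{\rm mix}<\infty$, there is a unique stationary law $\pi$. We write $x=(x_1,\dots,x_d)$ for a vector with this law, and variances refer to it.

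*Assumption 2:* For some $\Lambda\ge2$ and some integer $\tau\ge1$:

i) $|f_0|+\sum_{j=1}^d\|f_j\|_\infty\le\Lambda$ and $\sum_{j=1}^d\mathrm{Lip}(f_j)\le\Lambda$.

ii) There is a number $y^*$ such that, if $u_k=\varepsilon_k=0$ for all $k\ge1$, then $|y_k-y^*|\le1/(8\Lambda)$ for all $k>\tau$ and all $\phi_0$.

We call $\Lambda$ the *total gain* and $\tau$ the *settling time*. Given i), global exponential stability of the unforced system implies ii) for some finite $\tau$.

*Assumption 3:* For some $\kappa\in(0,1]$, $\mathrm{Var}\,f_j(x_j)\ge\kappa$ for all $j\in\mathcal I$.

## III. An Exponential Lower Bound

### A. Construction of Two Systems

Let $d\ge10$, $s=d-1$, $t=1$ and $0<\eta\le1/(4p_+)$. Note that $\eta\le1/2$, since $p_+\ge 1/2$. Let $m$ be the largest even integer with $2m+3\le d$, and put

$$M=2m,\qquad \delta=(p_+\eta)^{d/2-4}\le2^{8-d}.$$

Then $m-1\ge d/2-4\ge1$.

Fix a nondecreasing $C^\infty$ function $\chi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. The function $\chi_{a,b}(y)=\chi((y-a)/(b-a))$ passes from $0$ at $a$ to $1$ at $b$, whichever of $a,b$ is larger. Define

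$$b_0=\chi_{0.5,\,0.55},\quad b_1=\chi_{0.6,\,0.65},\quad b_2=\chi_{0.7,\,0.75},\quad b_3=\chi_{0.75,\,0.8},$$

$$h=\chi_{-42,-43},\qquad g=\chi_{-37,-38}-h,\qquad A=10\chi_{-27,-27-\eta}+10\chi_{-32,-33}+5g.$$

All seven functions vanish on $[-27,0.5]$. Moreover, $0\le A\le25$ everywhere, $A\le10$ on $[-32,\infty)$, and $g=h=0$ on $[-37,\infty)$. Table I lists the other values that will be used.

**TABLE I. Values of $A$, $g$ and $h$**

| $y$ | $\ge-27$ | $[-32,-27-\eta]$ | $[-37,-33]$ | $[-42,-38]$ | $\le-43$ |
|---|---|---|---|---|---|
| $A(y)$ | 0 | 10 | 20 | 25 | 20 |
| $(g(y),h(y))$ | (0,0) | (0,0) | (0,0) | (1,0) | (0,1) |

For $i=1,2$, the system $\Sigma_i$ is

$$y_k=\tfrac12b_0(y_{k-1})-S_k-N_k-\tfrac1{40}D_k^{(i)}+\tfrac1{40}u_{k-1}+\varepsilon_k, \tag{2}$$

where

$$S_k=20\sum_{j=1}^Mb_1(y_{k-j}),\qquad N_k=10b_3(y_{k-1})+A(y_{k-1})+5b_2(y_{k-m}),$$

$$D_k^{(1)}=h(y_{k-M-1}),\qquad D_k^{(2)}=g(y_{k-M-2}).$$

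Both systems have the form (1), and $\mathcal I_i=\{1,\dots,M\}\cup\{M+i,\,d\}$.

The terms work as follows. When the noise lifts the output above $0.65$, the sum $S_k$ pushes it down for $M$ steps and prevents another such event. The term $b_3$ then gives a push of random size to a two-state memory implemented by $A$. After $m$ steps, $b_2$ reads the memory. If it is set, the output alternates between the two lowest bands of Table I, and otherwise it avoids both. In either case $h(y_k)=g(y_{k-1})$. The term $b_0$ serves only to ensure fast mixing.

### B. The Lower Bound and Its Consequences

*Theorem 1:* Under Assumption 1, the systems $\Sigma_1$ and $\Sigma_2$ have the following properties.

1) Each $f_j$ is $C^\infty$ and $\|f_j\|_\infty\le30$. For each $l\ge1$, the quantities $\eta^l\|f_1^{(l)}\|_\infty$ and $\|f_j^{(l)}\|_\infty$, $j\ge2$, are bounded by a constant depending only on $l$. From rest, and in the stationary regime, $-47\le y_k\le2$.

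2) If $u_k=\varepsilon_k=0$ for $k\ge1$, then $y_k=0$ for all $k>2d$ and all $\phi_0$. Near the origin, (2) reduces to $y_k=u_{k-1}/40+\varepsilon_k$.

3) Under a random input, $T_{\rm mix}\le Cd^3$.

4) Under a random input, $\mathrm{Var}\,f_{M+i}(x_{M+i})\ge c$ in $\Sigma_i$. The covariance matrix of $(f_j(x_j))_{j\in\mathcal I_i}$ has smallest eigenvalue at least $cd^{-2}$.

5) From rest and under any designed input, the laws of $(\phi_0,\dots,\phi_n)$ under $\Sigma_1$ and $\Sigma_2$ are at total variation distance at most $n\delta$. Hence every selection rule $\widehat{\mathcal I}$ satisfies

$$\max_{i=1,2}P_{\Sigma_i}(\widehat{\mathcal I}\ne\mathcal I_i)\ge\frac{1-n\delta}{2}. \tag{3}$$

Under a random input and a stationary start, the distance is at most $(n+Cd^3)\delta$.

*Proof:* See the Appendix. ■

With $\eta=1/(4p_+)$, the bounds in 1) do not depend on $d$, and an error probability of at most $1/3$ requires $n\ge2^{d-8}/3$. This holds even if the user knows that the system is one of these two. Their autoregressive orders differ, so the bound also applies to order determination.

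Parts 1) and 2) give the smoothness, exponential stability and local controllability required in [1, Assumption 4]. Part 4) is a quantitative population version of [1, Assumption 2]. Thus the hypotheses of [1, Theorem 4] cannot yield a polynomial sample size for any method. The regressors here do not have a positive joint density on a rectangle. That condition is assumed for the static model in [1], but it is not among the hypotheses of its Theorem 4.

The same example slows down backfitting. Its population version cycles through $j=1,\dots,d$ and replaces the centered error $e_j$ of the $j$th function by $e_j-E[\sum_le_l(x_l)\mid x_j]$.

*Corollary 1:* Apply population backfitting to $\Sigma_1$ under a random input, starting from the centered functions of $\Sigma_2$. At least $c/(d\delta)$ sweeps are needed to halve $\|e_{M+1}(x_{M+1})\|_2$.

*Proof:* By Lemma 1 and (9) in the Appendix, $D_k^{(1)}\ne D_k^{(2)}$ with stationary probability at most $d\delta$. So initially $\|\sum_le_l(x_l)\|_2^2\le d\delta$. Each update subtracts an orthogonal projection from this sum, so the squared norms of all updates add up to at most $d\delta$. After $L$ sweeps, $e_{M+1}$ has therefore moved by at most $\sqrt{Ld\delta}$. Its initial norm is at least $c$ by Theorem 1. ■

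Compact support of the noise is not essential when the noise is small relative to the input.

*Corollary 2:* In (2), replace $u_{k-1}/40$ by $u_{k-1}$, use a random input, and let the noise be i.i.d. $\mathcal N(0,1/(3200d))$. For $d\ge C$, parts 3) and 4) of Theorem 1 remain valid. From rest, (3) holds with $\delta+2e^{-d}$ in place of $\delta$.

*Proof:* See the Appendix. ■

## IV. A Matching Upper Bound

We now show that concurvity is at most exponential in the order and the settling time.

*Theorem 2:* Suppose that Assumptions 1 and 2 hold and that the input is random. There is a number $K=\Lambda^{C(d+\tau)}$ such that $T_{\rm mix}\le K$ and, for all bounded measurable $\gamma_1,\dots,\gamma_d$,

$$\max_j\mathrm{Var}\,\gamma_j(x_j)\le K\,\mathrm{Var}\Big(\sum_{j=1}^d\gamma_j(x_j)\Big). \tag{4}$$

*Proof:* See the Appendix. ■

The mixing bound is a quantitative form of the classical passage from deterministic stability to ergodicity [16]. The proof of (4) adapts the path method for Poincaré inequalities [17], using paths that switch off the input and the noise gradually.

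Inequality (4) leads to the following selection rule. It is intended as a statistical benchmark and is not computationally efficient.

*Step 1:* Put $\alpha^2=\kappa/(48K)$. Take a minimal $\alpha$-net $\mathcal N$ of the tuples $(\gamma_0,\dots,\gamma_d)$ that satisfy Assumption 2 i). The distance is $\sum_j\sup|\gamma_j-\gamma_j'|$, with outputs restricted to $[-\Lambda-1,\Lambda+1]$.

*Step 2:* Find $\widehat\gamma\in\mathcal N$ with the smallest sum of squared one-step prediction errors.

*Step 3:* Select those $j$ for which the empirical variance of $\widehat\gamma_j$ exceeds $\kappa/4$.

*Theorem 3:* Suppose that Assumptions 1–3 hold, the input is random, and the system starts at rest. Let $0<\beta<1$. The rule above returns $\mathcal I$ with probability at least $1-\beta$ whenever

$$n\ge\Lambda^{C(d+\tau)}\kappa^{-5/2}\log(2/\beta).$$

*Proof:* See the Appendix. ■

The proof also shows that, for any $\alpha\in(0,1]$, Step 2 estimates $f$ with mean square error at most $3\alpha^2$ from a sample size polynomial in $d,\Lambda,T_{\rm mix}$ and $1/\alpha$. For the systems of Theorem 1 with fixed $\eta$, prediction thus has polynomial sample complexity although variable selection does not.

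Now fix the laws of the noise and the random input. Consider all systems with $s=d-1$ and $t=1$ that satisfy Assumptions 2 and 3 with $\tau=2d$, started at rest. Let $n_{\rm rand}$ be the smallest sample size at which some rule has error probability at most $1/3$ throughout this class under the random input. Define $n_{\rm des}$ in the same way, allowing a designed input.

*Theorem 4:* Under Assumption 1, if $d\ge10$, $\Lambda\ge C_0d$ and $\Lambda^{-d}\le\kappa\le c_0d^{-2}$, then

$$\Lambda^{d/20}\le n_{\rm des}\le n_{\rm rand}\le\Lambda^{Cd}.$$

The same bounds hold for the subclass with $T_{\rm mix}\le Cd^3$ and $|y_k|\le47$ from rest.

*Proof:* The upper bound follows from Theorem 3. By Theorem 1, both sums in Assumption 2 i) are at most $C_1(d+1/\eta)$ for $\Sigma_1$ and $\Sigma_2$. Take $\eta=2C_1/\Lambda$. For large $C_0$ and small $c_0$, this $\eta$ is admissible, both systems belong to the subclass, and $p_+\eta\le\Lambda^{-1/2}/3$. Since $d/2-4\ge d/10\ge1$, we have $\delta\le\Lambda^{-d/20}/3$. The lower bound follows from (3). ■

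The order $\Lambda^{\Theta(d)}$ is also that of the number of cells needed to resolve an arbitrary $\Lambda$-Lipschitz function on a $d$-dimensional cube.

## V. Examples

*Example 1:* Let the noise be uniform and take $\eta=0.05$, the same width as the transitions of $b_0,\dots,b_3$. By (3), an error probability of at most $1/3$ requires $n\ge40^{d/2-4}/3$. Table II evaluates this bound.

**TABLE II. Necessary Sample Size in Example 1**

| $d$ | 14 | 18 | 22 | 26 |
|---|---|---|---|---|
| $n\ge$ | $2.1\times10^4$ | $3.4\times10^7$ | $5.4\times10^{10}$ | $8.7\times10^{13}$ |

*Example 2:* Theorems 2 and 3 do not extend to arbitrary compact supports. Let $u_k$ be uniform on $[-1,1]\cup[9,11]$ and $\varepsilon_k$ uniform on $[-1,1]$. Consider

$$y_k=u_{k-1}-\chi_{4,6}(y_{k-1})+\varepsilon_k\qquad\text{and}\qquad y_k=u_{k-1}-\chi_{4,6}(u_{k-2})+\varepsilon_k.$$

In both systems, $y_k\le2$ if $u_{k-1}\le1$, and $y_k\ge7$ otherwise. Hence $\chi_{4,6}(y_{k-1})=\chi_{4,6}(u_{k-2})$. The two stable systems have different contributing variables but identical trajectories from rest. The support condition in [1, Assumption 4 iii)] should therefore be understood to exclude such gaps.

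## VI. Conclusion

Additivity makes the exponent of the convergence rate independent of the dimension, but under nonlinear feedback it does not do the same for the sample size at which variable selection becomes possible. Stability, smoothness, bounded output, polynomial mixing and bounded input design together do not prevent exponential growth. In the range of Theorem 4 this growth is $\Lambda^{\Theta(d)}$.

The best constant in the exponent remains undetermined. The construction also uses about $d$ contributing functions, and we do not know whether a bounded number of them can cause the same effect under polynomial mixing.

## Appendix: Main Theoretical Proofs

In the analysis of (2), put $\zeta_k=(u_{k-1}-D_k^{(i)})/40$ and

$$\mu_k=\tfrac12b_0(y_{k-1})-S_k-N_k+\zeta_k.$$

Then $y_k=\mu_k+\varepsilon_k$, and $\mu_k$ is determined before $\varepsilon_k$ is drawn. Since $|\zeta_k|\le0.05$ and $S_k,N_k\ge0$,

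$$\mu_k\le0.55-S_k,\qquad y_k\le1.55-S_k. \tag{5}$$

A time $r$ is a *spike* if $y_r>0.6$, a *full spike* if $y_r\ge0.65$, and a *blank spike* if $y_r\in[0.65,0.7]$. The *cycle* of a full spike $r$ consists of the times $r+1,\dots,r+M$. The spike and its cycle *stall* if

$$y_{r+1},\dots,y_{r+m-1}\in(-27-\eta,-27).$$

*Lemma 1:* Consider a trajectory of $\Sigma_1$ or $\Sigma_2$.

a) From any initial state, the outputs in the cycle of a blank spike $r\ge1$ lie in $[-22,-18]$.

b) Suppose that the trajectory starts at rest, or is two-sided with full spikes at arbitrarily early times. Then $S_k\le20.95$ and $-47\le y_k\le1.55$ for all $k$. Moreover,

$$h(y_k)=g(y_{k-1}) \tag{6}$$

unless some full spike $r\in[k-M-1,k-1]$ stalls.

*Proof:* Let $r$ be a full spike. By (5), $S_r\le0.9$, so there is no full spike in $[r-M,r-1]$. In the cycle of $r$ we have $S_k\ge20$. Thus the cycle contains no spike, and $S_k\le S_r+20\le20.9$ there. In particular, cycles are disjoint. For $1\le l\le M$ it follows that

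$$|y_{r+l}+20+N_{r+l}|\le2, \tag{7}$$

$$N_{r+1}=10b_3(y_r),\qquad N_{r+l}=A(y_{r+l-1})+5b_2(y_r)\mathbf 1_{\{l=m\}}\quad(l\ge2). \tag{8}$$

For a blank spike, induction gives $N_{r+l}=0$ throughout, which proves a).

In general, induction gives $N_{r+l}\le10$ and $y_{r+l}\ge-32$ for $l<m$. Hence $N_{r+m}\le15$, and $y_k\ge-47$ throughout the cycle. If the cycle does not stall, one of two cases occurs.

*Case 1: $y_{r+l}\ge-27$ for some $l<m$.* By (7) and (8), $N_k\le5$ and $y_k\ge-27$ for the rest of the cycle. So $g(y_k)=h(y_k)=0$ on the whole cycle.

*Case 2: $y_{r+l}\in[-32,-27-\eta]$ for some $l<m$.* Then $b_3(y_r)>0$, since otherwise $y_{r+1}\ge-22$ and the argument of Case 1 keeps the whole cycle at or above $-27$. Hence $b_2(y_r)=1$. By Table I, the output stays in $[-32,-27-\eta]$ up to time $r+m-1$. Next, $N_{r+m}=15$ and $y_{r+m}\in[-37,-33]$. The remaining $m$ outputs alternate between $[-42,-38]$ and $[-47,-43]$, starting in the former. As $m$ is even, the successive values of $(g,h)$ on the cycle are $m$ copies of $(0,0)$ followed by $m/2$ copies of the pair $(1,0),(0,1)$.

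It remains to consider times outside the cycles. If $[k-M,k-1]$ contains a spike and $r$ is the last one, then (5) gives $S_k\le S_r+20\le20.95$. Otherwise $S_k=0$. Now let $k$ lie in no cycle, so that $N_k=A(y_{k-1})$. We show by induction that $y_k\ge-27$. If $k-1$ ends a cycle, then $S_k=0$ and $y_k\ge-26.05$. Otherwise $y_{k-1}\ge-27$, so $N_k=0$ and $y_k\ge-22$. The induction starts from rest or from the end of an earlier cycle.

Thus $g=h=0$ outside the cycles. Together with the two cases, this proves (6) whenever neither $k-1$ nor $k$ lies in a stalled cycle. ■

Under any designed input, the conditional density of $y_k$ given the past is at most $p_+$. Consequently, for each $r$,

$$P(r\text{ is a full spike that stalls})\le(p_+\eta)^{m-1}\le\delta. \tag{9}$$

Call $k$ a *renewal* if $y_{k-M+1},\dots,y_k\in[-27,0.5]$ and $y_{k-M-1},y_{k-M}\ge-27$. After a renewal at $k$, the outputs up to time $k$ contribute zero to every later instance of (2). The future outputs are therefore a fixed function of $(u_k,\varepsilon_{k+1},u_{k+1},\dots)$.

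*Lemma 2:* From any initial state, with probability at least $c$ there is a blank spike $r\in[3,M+3]$ such that $r+M$ is a renewal.

*Proof:* By (5), $y_1\le0.5$ with probability at least $0.95p_-$. Call $k\ge2$ *favorable* if $\mu_k\ge-0.4$ and $S_k\le0.55$. We claim that, if $y_1\le0.5$, some $k\le M+2$ is favorable.

Suppose first that $[2,M+1]$ contains a spike, and let $k$ be the first one. Then $\mu_k\ge y_k-1>-0.4$. Let $j\in[2,k]$ be the first time with $y_j>0.5$. Since $b_0(y_{j-1})=0$, we have $y_j\le1.05-S_j$, so $S_j<0.55$. There is no spike in $[j,k-1]$, hence $S_k\le S_j$ and $k$ is favorable.

If $[2,M+1]$ contains no spike, then $S_{M+1}=0$ and $N_{M+1}\le25$, so $y_{M+1}\ge-26.05$. It follows that $S_{M+2}=N_{M+2}=0$, and $M+2$ is favorable. This proves the claim.

Whether $k$ is the first favorable time is known before $\varepsilon_k$ is drawn. At that time $\mu_k\in[-0.4,0.55]$, so $y_k\in[0.55,0.6]$ with conditional probability at least $0.05p_-$. In that event $b_0(y_k)=1$, $b_3(y_k)=A(y_k)=0$ and $S_{k+1}\le0.55$. The last bound excludes a full spike among the preceding $M$ times, so $b_2(y_{k+1-m})=0$. Hence $\mu_{k+1}\in[-0.1,0.55]$, and $r=k+1$ is a blank spike with conditional probability at least $0.05p_-$. By Lemma 1 a), $r+M$ is then a renewal. ■

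We also use an elementary perturbation bound. If $\pi,\pi'$ are invariant for kernels $P,P'$, and $P'$ has mixing time at most $T$, then

$$\|\pi-\pi'\|_{\rm TV}\le2\|\pi P^T-\pi P'^T\|_{\rm TV}. \tag{10}$$

This follows from the triangle inequality and $\|\pi P'^T-\pi'P'^T\|_{\rm TV}\le\frac12\|\pi-\pi'\|_{\rm TV}$.

*Proof of Theorem 1:*

*Part 1).* The bounds on the functions follow from their definitions, and the bound on the output from Lemma 1 b). That lemma applies in the stationary regime, which exists by part 3), because Lemma 2 gives full spikes at arbitrarily early times almost surely.

*Part 2).* Without noise, $y_k\le0.55$ for $k\ge1$, so there is no spike after time $0$. Also $y_k\le0.5$ for $k\ge2$. For $k\ge M+1$ we get $S_k=0$ and $N_k\le25$, hence $y_k\in[-27,0.5]$. All terms of (2) then vanish for $k\ge2M+3$. The local form holds because all functions of the output vanish on $[-27,0.5]$.

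*Part 3).* By Lemma 2, the time $R\ge1$ of the first renewal satisfies $ER\le Cd$ from every initial state. The later renewals cut the trajectory into i.i.d. tours of mean length at most $Cd$. A tour has length one exactly when its first output, of the form $u/40+\varepsilon$, is at most $0.5$. The probability of this lies in $[c,1-c]$.

The $J$th tour of length greater than one ends at time $R+\Gamma_J+L_J$. Here $\Gamma_J$ counts the preceding tours of length one, and $L_J$ is the total length of the $J$ longer tours. The three terms are independent, and the laws of the last two do not depend on the initial state.

The variable $\Gamma_J$ is negative binomial, so its law is unimodal with largest atom at most $C/\sqrt J$. Shifting it by an integer $l$ changes its law by at most $C|l|/\sqrt J$ in total variation. For a suitable $J\le Cd^2$, the law of $R+\Gamma_J+L_J$ is thus within $1/16$ of that of $\Gamma_J+L_J$.

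Two copies of the chain with arbitrary initial states can therefore be coupled so that these end times agree with probability at least $7/8$. From a common end time on, give both copies the same input and noise. Their states agree $d$ steps later. The end time has mean at most $Cd^3$, so Markov's inequality gives $T_0\le Cd^3$ with

$$\sup_{\phi,\phi'}\|P^{T_0}(\phi,\cdot)-P^{T_0}(\phi',\cdot)\|_{\rm TV}\le\tfrac14. \tag{11}$$

*Part 4).* By Lemma 2 and stationarity, any given time is a renewal with probability at least $c/d$. Let $F_r$ be the event that $r-1$ is a renewal and $y_r\ge0.8$. Then $P(F_r)\ge c/d$. On $F_r$ we have $y_{r+1}\in[-32,-28]$, so Case 2 in the proof of Lemma 1 occurs.

For fixed $k$, the $m$ events $F_r$ with $k-M\le r<k-m$ are disjoint. Half of them force $(g(y_k),h(y_k))=(1,0)$ and half force $(0,1)$. Each of these values thus has probability at least $c$. So $g(y_k)$ and $h(y_k)$ both have variance at least $c$.

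For the covariance matrix, let

$$H=\sum_{j=1}^M\theta_jf_j(y_{k-j})+\theta_*f_{M+i}(y_{k-M-i}).$$

Let $B_0$ be the event that $k-1$ is a renewal. For $1\le j\le M$, let $B_j$ be the event that $k-j-1$ is a renewal and $k-j$ is a blank spike. These events are disjoint, and each has probability at least $c/d$. On $B_0$ we have $H=0$. On $B_j$ only the $j$th term can be nonzero, and $|H|\ge19|\theta_j|$. With $H'$ an independent copy of $H$,

$$\mathrm{Var}\,H=\tfrac12E(H-H')^2\ge P(B_0)\sum_{j=1}^MP(B_j)\,19^2\theta_j^2\ge cd^{-2}\sum_{j=1}^M\theta_j^2.$$

Furthermore, $\sum_{j\le M}|f_j(y_{k-j})|\le\frac12+S_k+N_k\le C$. The triangle inequality gives

$$c|\theta_*|\le\mathrm{sd}\,H+C\max_{j\le M}|\theta_j|\le Cd\,\mathrm{sd}\,H.$$

Finally, the input term $u_{k-1}/40$ is independent of $H$ and has variance at least $c$. This proves the eigenvalue bound.

*Part 5).* Run both systems from rest with the same noise, input rule and seed. They agree as long as $h(y_{k-M-1})=g(y_{k-M-2})$ along the trajectory of $\Sigma_1$. By (6) and (9), they agree up to time $n$ with probability at least $1-n\delta$. This bounds the total variation distance, and (3) follows because $\mathcal I_1\ne\mathcal I_2$.

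If both systems start from the stationary law $\pi_1$ of $\Sigma_1$, the same argument gives the bound $(n+d)\delta$. Then (10) yields $\|\pi_1-\pi_2\|_{\rm TV}\le2(T_0+d)\delta$. Adding the two bounds completes the proof. ■

*Proof of Corollary 2:* Let $\bar\varepsilon_k$ be $\varepsilon_k$ clipped to $[-1/40,1/40]$. Then $P(\bar\varepsilon_k\ne\varepsilon_k)\le2e^{-d}$. With clipped noise, the modified system is (2) with $40\bar\varepsilon_k$ in the role of the input and $u_{k-1}$ in the role of the noise.

The preceding proofs do not use the zero mean of the noise. They use the density of the input only for the variance of the input term, which is again at least $c$. Hence (6), (9) and part 4) hold for the clipped systems. So does (11), after one extra step to discard $u_0$.

Removing the clipping changes the law of $n$ steps by at most $2ne^{-d}$. For large $d$, (11) therefore gives $T_{\rm mix}\le T_0+1$. By (10), the stationary law changes by at most $Cd^3e^{-d}$. The covariance matrix then changes by at most $Cd^4e^{-d}$ in norm, which preserves part 4). The coupling from rest succeeds unless there is a stall or a clipped noise value, and this has probability at most $n(\delta+2e^{-d})$. ■

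*Proof of Theorem 2:* Put $\rho=1/(8\Lambda)$, and note that $f$ is $\Lambda$-Lipschitz in the maximum norm. Given $\phi_0$, call a path $z=(y_k,u_k)_{k=1}^T$ *feasible* if all its inputs and all its implied noises $y_k-f(\phi_{k-1})$ lie in $[-1,1]$. The map from inputs and noises to paths is triangular and preserves volume. So the conditional density of the path is at least $p_-^{2T}$ on the feasible set.

*Step 1: Mixing.* Take $T=\tau+d$. Every path within $2\rho$ of the unforced path in the maximum norm is feasible, since $2\rho(1+\Lambda)\le1$. Let $\nu$ be uniform on the cube of radius $\rho$ about $(y^*,\dots,y^*,0,\dots,0)$. Assumption 2 ii) gives $P^T(\phi_0,\cdot)\ge(2\rho p_-)^{2T}\nu$ for every $\phi_0$. Hence $T_{\rm mix}\le\Lambda^{C(d+\tau)}$.

For (4), work with the two-sided stationary process and take $x=\phi_0$. Put $H=\sum_l\gamma_l(x_l)$. Fix $j$, write $\gamma=\gamma_j$, and define

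$$G(w)=\frac12\int_{w-1}^{w+1}\gamma(a)\,da,\qquad V(w)=\int_{w-1}^{w+1}(\gamma(a)-G(w))^2\,da.$$

If $|w-w'|\le1$, the two intervals of integration share an interval of length one. The triangle inequality in $L^2$ of that interval gives

$$|G(w)-G(w')|\le V(w)^{1/2}+V(w')^{1/2}. \tag{12}$$

*Step 2: Variation over one noise interval.* If $x_j$ is an output $y_r$, put $X=f(\phi_{r-1})$, and condition on all earlier outputs and all inputs. If $x_j$ is an input $u_r$, put $X=0$, and condition on the outputs up to time $r$ and all other inputs.

In both cases the remaining variables are $a=x_j\in I=[X-1,X+1]$ and the vector $z=(y_{r+1},\dots,y_0)$, which has at most $d-1$ entries. Let $q(a,z)$ be their conditional density. Write $H-EH=\gamma(a)+W(z)$ and set

$$Q(a)=\int(\gamma(a)+W(z))^2q(a,z)\,dz,\qquad\text{so that}\qquad E\int_IQ(a)\,da=\mathrm{Var}\,H.$$

The integral over $z$ is omitted if $z$ is empty.

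Let $a,a'\in I$ with $|a-a'|\le1/(2\Lambda)$. The set of $z$ whose implied noises, given $a$, lie in $[-\frac12,\frac12]$ has volume one. Replacing $a$ by $a'$ changes each of these noises by at most $\frac12$. On this set both $q(a,z)$ and $q(a',z)$ are therefore at least $p_-^d$. Hence

$$|\gamma(a)-\gamma(a')|\le p_-^{-d/2}\big(Q(a)^{1/2}+Q(a')^{1/2}\big).$$

Now let $a,a'$ be independent and uniform on $I$. The mean of $(\gamma(a)-\gamma(a'))^2$ is then $V(X)$. Divide the segment from $a$ to $a'$ into $\lceil4\Lambda\rceil$ equal steps. Each division point is a fixed convex combination of $a$ and $a'$, so it has density at most one on $I$. Summing over the steps in $L^2$, and then averaging over the conditioning, yields

$$EV(X)\le4\lceil4\Lambda\rceil^2p_-^{-d}\,\mathrm{Var}\,H. \tag{13}$$

For an input coordinate, $\mathrm{Var}\,\gamma(x_j)\le p_+V(0)$, and (4) follows. From now on let $x_j$ be an output, so that $X$ has the law of $f(\phi_0)$.

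*Step 3: A path to the equilibrium.* Draw $\phi_0\sim\pi$ and $(\varepsilon_k,u_k)_{k=1}^\tau$. Independently, draw $v$ uniformly from $[-\rho,\rho]^{2\tau}$. For $\theta\in[0,1]$, let $\bar z^\theta$ be the path from $\phi_0$ driven by $(\theta\varepsilon_k,\theta u_k)_{k=1}^\tau$. Put

$$z^\theta=\bar z^\theta+(1-\theta)v,\qquad X_\theta=f(\phi_\tau^\theta),$$

where $\phi^\theta_\tau$ is the final state of $(\phi_0,z^\theta)$. We record three properties.

First, $z^\theta$ is feasible, since its inputs and implied noises are at most $\theta+(1-\theta)\rho(1+\Lambda)\le1$ in absolute value. Given $\phi_0$, its density is a convolution. It is thus bounded by both $(p_+/\theta)^{2\tau}$ and $(2\rho(1-\theta))^{-2\tau}$. So the law of $(\phi_0,z^\theta)$ is at most $\Delta$ times the stationary law, where

$$\Delta=\big(\max\{2p_+,8\Lambda\}/p_-\big)^{2\tau}.$$

In particular,

$$EV(X_\theta)\le\Delta\,EV(X)\qquad\text{for all }\theta\in[0,1]. \tag{14}$$

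Second, $\theta\mapsto X_\theta$ is $\Lambda^{\tau+1}$-Lipschitz. Indeed, the Lipschitz constants $\ell_k$ of the successive states of $\bar z^\theta$ satisfy $\ell_0=0$ and $\ell_k\le1+\Lambda\ell_{k-1}$. Hence $\ell_\tau+\rho\le\Lambda^\tau$.

Third, $X_1$ has the law of $X$, and Assumption 2 ii) gives $|X_0-y^*|\le\rho+\Lambda\rho\le1/4$.

Divide $[0,1]$ into $J=\lceil\Lambda^{\tau+1}\rceil$ equal steps. By (12) and (14),

$$\|G(X_1)-G(X_0)\|_2\le2J\sqrt{\Delta\,EV(X)}.$$

Applying (12) and (14) to two independent copies of $X_0$ gives $\mathrm{sd}\,G(X_0)\le2\sqrt{\Delta\,EV(X)}$. Also, $\|\gamma(x_j)-G(X)\|_2^2\le p_+EV(X)$. Altogether,

$$\mathrm{sd}\,\gamma(x_j)\le\big((2J+2)\sqrt\Delta+\sqrt{p_+}\big)\sqrt{EV(X)}.$$

Combining this with (13) proves (4). ■

*Proof of Theorem 3:* The chain $(\phi_{k-1},\phi_k)$ has mixing time at most $T=T_{\rm mix}+1$. Let $F$ be a function of this chain whose range has length at most $B$. Denote its stationary mean by $EF$ and its average over $n$ steps by $\bar F_n$. If $n\omega\ge8BT$, then

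$$P(|\bar F_n-EF|>\omega)\le2\exp\Big(-\frac{n\omega^2}{128B^2T^2}\Big). \tag{15}$$

This follows by the argument of [18]. With $P$ now the kernel of the pair chain, the solution $\sum_{l\ge0}(P^lF-EF)$ of Poisson's equation is bounded by $2BT$. So $n(\bar F_n-EF)$ is a martingale with increments at most $4BT$, plus a remainder at most $4BT$. Azuma's inequality gives (15).

From rest, all outputs lie in $[-\Lambda-1,\Lambda+1]$. Approximating each Lipschitz function on a grid, to accuracy of order $\alpha/d$, gives $\log|\mathcal N|\le Cd^2\Lambda^2/\alpha$.

For every $\gamma\in\mathcal N$, apply (15) to the squared prediction error and to each $\gamma_j(x_j)$ and $\gamma_j(x_j)^2$. Take $B=9\Lambda^2$ and $\omega=\alpha^2/(3\Lambda)$. By a union bound, all these averages are within $\omega$ of their means with probability at least $1-\beta$, provided that

$$n\ge Cd^2\Lambda^8T^2\alpha^{-5}\log(2/\beta).$$

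By Theorem 2, the sample size in the statement meets this condition.

On this event, each empirical variance is within $\alpha^2$ of its stationary value. The mean squared prediction error of a fixed $\gamma$ is $\mathrm{Var}\,\varepsilon_1+\int(\gamma-f)^2d\pi$, where $\gamma$ also denotes the sum of its components. Comparing $\widehat\gamma$ with the point of $\mathcal N$ nearest to $f$ gives

$$\int(\widehat\gamma-f)^2\,d\pi\le\alpha^2+2\omega\le3\alpha^2.$$

By (4), each $\widehat\gamma_j-f_j$ has stationary variance at most $3K\alpha^2=\kappa/16$. The stationary variance of $\widehat\gamma_j$ is therefore at least $9\kappa/16$ for $j\in\mathcal I$, and at most $\kappa/16$ otherwise. Since $\alpha^2\le\kappa/48$, the threshold $\kappa/4$ separates the two cases. ■
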